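# Smallest Flow Networks for Bipartite Adjacency Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many auxiliary nodes a flow network needs in order to represent the Bipartite Adjacency Cut of Narasimhan and Bilmes [1] exactly. For $n$ words and $m$ features with occurrence counts, the worst case is $(2/d+o(1))\,nm$ whenever $n^{d-2}\ll m\ll n^{d-1}$ for a fixed integer $d\ge2$. We also find its order of growth for all $m\le 2^{n/400}$. For bigram tables, where $m=n$, it is $\Theta(n^2)$. Without counts, we show that Lawler's two nodes per feature are exactly optimal under a cover-freeness condition. It follows that exact flow representations can need exponentially more auxiliary variables than unrestricted quadratic ones. The lower bounds allow arbitrary topology and arbitrary capacities.

## 1 Introduction

Clustering with a submodular criterion becomes practical on large data sets when the criterion can be written as a minimum cut problem. Patkar and Narayanan [2] used flows in this way to improve graph partitions. Narasimhan and Bilmes [1] took the method to bipartite graphs of words and features, where a partition pays for each feature that occurs on both sides. Their network has one auxiliary node per feature. They account for occurrence counts by replicating the features, which can turn $m$ features on $n$ words into $nm$ features. The cost of a flow computation depends on the size of the network, so it is natural to ask whether a better design could share nodes among features, or absorb the counts into its capacities. There seems to be room for this, since a network on $n+m$ nodes already has more capacities than there are counts.

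In this paper we show how much sharing is possible when the criterion must be represented exactly. With counts and polynomially many features, the best network saves only a constant factor over replication in the worst case. We identify this factor whenever $m$ lies strictly between consecutive powers of $n$ in order of growth, and find that it rises by one each time $m$ passes such a power. Without counts, we give a cover-freeness condition under which no node can be saved at all. The lower bounds come from one structural result, which shows that an auxiliary node either belongs to a single feature or carries a label that limits the features it can serve. We apply this result to the count tables used for clustering words.

## 2 Preliminaries and Prior Work

Let $V$ be a set of $n$ words and $F$ a set of $m$ features. A *table* assigns a real count $c(v,f)\ge0$ to each pair; feature weights are absorbed into the counts. With $\max\emptyset=0$, let
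$$\Gamma(X)=\sum_{f\in F}\max_{v\in X}c(v,f),\qquad \Gamma_c(X)=\Gamma(X)+\Gamma(V\setminus X)-\Gamma(V).$$
Then $\Gamma_c$ is the *Bipartite Adjacency Cut* of [1] with replicated features, and $\Gamma$ is also known as a facility location function.

The *level sets* of $f$ are the nonempty sets $\{v:c(v,f)\ge a\}$ with $a>0$. The largest is the *support* $S_f$, and the smallest is the *head* $H_f$. There are positive weights $w_e$, one for each level set $e$, such that $\Gamma(X)$ is the weight of the level sets meeting $X$. Hence $\Gamma_c$ is the cut function of the hypergraph of level sets. We will mostly work with
$$\Phi(X)=\Gamma(V\setminus X)-\Gamma(V)=-\sum_{e\subseteq X}w_e ,$$
so that $\Gamma_c=\Gamma+\Phi$.

A *network* is a directed graph with positive capacities on $V\cup W\cup\{s,t\}$, where $W$ is the set of *auxiliary nodes*. For $Z\subseteq V\cup W$, let $\kappa(Z)$ be the capacity of the arcs leaving $Z\cup\{s\}$. The network *represents* a set function $g$ if, up to an additive constant,
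$$g(X)=\min\{\kappa(Z):Z\cap V=X\}\qquad\text{for all }X\subseteq V.$$
We absorb the constant into $\kappa$, and read infinite capacities as sufficiently large finite ones. Adding arcs $s\to v$ of capacity $\lambda w_V(v)$ to such a network gives the parametric flow problem for the principal partition of $g$. We write $\mathsf{aux}(g)$ for the least possible $|W|$.

Reversing all arcs and exchanging $s$ with $t$ replaces $\kappa(Z)$ by $\kappa((V\cup W)\setminus Z)$. The *reversed* network therefore represents $g(V\setminus X)$. Gluing two networks along $V\cup\{s,t\}$ adds their functions. Hence
$$\mathsf{aux}(\Gamma)=\mathsf{aux}(\Phi),\qquad \mathsf{aux}(\Gamma_c)\le2\,\mathsf{aux}(\Gamma).\tag{1}$$

This notion of representation is standard [5; 7], and some submodular functions have no representation [6]. The network in [1] is a selection network in the sense of Rhys [4], and the function it represents is $\Gamma$. The usual network for $\Gamma_c$ is due to Lawler [3]. It spends two nodes and $2|e|+1$ arcs on each level set $e$, and reducing its size is a concern in practical partitioners [8].

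Exponential lower bounds are known for quadratic representations of general set functions [9], and for networks that preserve all terminal cuts of a graph [10; 11]. These are dimension arguments. A table has only $nm$ parameters, so counting parameters gives only about $\sqrt{nm}$ nodes in total. For $m\le n$ this does not force even one auxiliary node. Sharp bounds for unrestricted quadratic representations are known for particular functions, such as a single monomial [12]. We know of no earlier result showing that the costs of many overlapping features must add up.

Our argument starts from the lattice of minimum cuts [13], and from the view of auxiliary nodes as monotone Boolean functions [14]. The condition we impose is a variant of cover-freeness [15]. Its role resembles that of small intersections in Nechiporuk's bound for monotone circuits [16].

Our bounds are about exact networks. Rounding the counts gives smaller approximate ones. We also make no claim against flow algorithms that handle replicated features implicitly, as suggested in [1].

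## 3 Auxiliary Nodes and the Lattice of Minimum Cuts

In this section, we show how the function represented by a network constrains its auxiliary nodes. Checking one arc at a time gives
$$\kappa(Z)+\kappa(Z')=\kappa(Z\cup Z')+\kappa(Z\cap Z')+\mathrm{cap}(Z\setminus Z',\,Z'\setminus Z),\tag{2}$$
where the last term is the capacity of the arcs joining the two sets in either direction. Two nodes are *neighbors* if an arc joins them in either direction.

Suppose that the network represents $g$. Call $Z$ *optimal for* $X$ if $Z\cap V=X$ and $\kappa(Z)=g(X)$. Call a pair $X,Y$ *modular* if $g(X)+g(Y)=g(X\cup Y)+g(X\cap Y)$. The following facts are standard.

**Proposition 1.** *Each $X$ has a largest optimal set $M(X)$ and a smallest optimal set $L(X)$, and both increase with $X$. If $X,Y$ is modular, then*
$$M(X)\cap M(Y)=M(X\cap Y),\qquad L(X)\cup L(Y)=L(X\cup Y),$$
*and no arc joins $M(X)\setminus M(Y)$ and $M(Y)\setminus M(X)$.*

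*Proof.* Let $Z,Z'$ be optimal for a modular pair $X,Y$. By (2), $Z\cup Z'$ is optimal for $X\cup Y$, $Z\cap Z'$ is optimal for $X\cap Y$, and the last term of (2) vanishes. Taking $X=Y$ shows that $M$ and $L$ exist. Taking $X\subseteq Y$ shows that they increase. In each displayed identity, one inclusion now follows from optimality and the other from monotonicity. □

Call a table *separated* if every feature has a positive count, and no head $H_f$ is contained in the union of two sets, each of which is a singleton or the support of a feature other than $f$. The two sets may coincide. For example, a table is separated if every head has at least three words and any two supports share at most one word.

For Propositions 2–4, fix a separated table and a network representing its function $\Phi$. A pair $X,Y$ is modular for $\Phi$ whenever every level set inside $X\cup Y$ lies inside $X$ or inside $Y$.

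Call $B\subseteq V$ *shared* if $|B|\le1$ or if $B$ lies in the supports of two different features. Subsets of shared sets are shared. For any given feature, a shared set lies in a singleton or in the support of some other feature. Since every level set contains its feature's head, we obtain the following.

* **(S1)** The union of two shared sets contains no level set. So $\Phi$ vanishes on shared sets, and any two of them form a modular pair.
* **(S2)** The union $S_f\cup S_{f'}$ contains only level sets of $f$ and $f'$. So the pair $S_f,S_{f'}$ is modular.
* **(S3)** List $S_f$ as $z_1,\dots,z_p$ in order of nonincreasing count, and let $P_i=\{z_1,\dots,z_i\}$. If $B$ is shared, and either $i=p$ or $z_{i+1}\notin B$, then $P_i,B$ is modular. Indeed, a level set inside $P_i\cup B$ must belong to $f$. It is then a prefix of the list, and so lies inside $P_i$.

Call a node $u\in V\cup W$ *labeled* if $u\in M(B)$ for some shared $B$.

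**Proposition 2.** *Each labeled node $u$ has a shared set $B(u)$, its label, such that for all shared $B$,*
$$u\in M(B)\iff B(u)\subseteq B.$$
*A word $v$ has label $\{v\}$. If two labeled nodes are neighbors, then one label contains the other. An unlabeled node lies in $M(S_f)$ for at most one feature $f$.*

*Proof.* By (S1) and Proposition 1, the shared sets $B$ with $u\in M(B)$ are closed under intersection. Let $B(u)$ be the smallest. The claim about words follows from $M(B)\cap V=B$.

If $u,u'$ have incomparable labels $B,B'$, then $u\in M(B)\setminus M(B')$ and $u'\in M(B')\setminus M(B)$, so they are not neighbors.

Finally, for $f\ne f'$, (S2) gives $M(S_f)\cap M(S_{f'})=M(S_f\cap S_{f'})$, and every node of this set is labeled. □

The next result says that labeled nodes alone can never produce a negative value, however many words they include.

**Proposition 3.** *Let $U=M(B_1)\cup\dots\cup M(B_k)$, where $k\ge1$ and each $B_i$ is shared. Then $\kappa(U)=0$, and $\kappa(Z)\ge0$ for all $Z\subseteq U$.*

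*Proof.* We prove the first claim by induction on $k$. The case $k=1$ is (S1). For $k>1$, let $U'=\bigcup_{i<k}M(B_i)$. Then
$$U'\cap M(B_k)=\bigcup_{i<k}M(B_i\cap B_k),$$
so $\kappa$ vanishes on $U'$, on $M(B_k)$ and on their intersection. An arc joining $U'\setminus M(B_k)$ and $M(B_k)\setminus U'$ would contradict Proposition 1 for some pair $B_i,B_k$. Hence (2) gives $\kappa(U)=0$.

For any $Z$ and any shared $B$, we have $\kappa(Z\cap M(B))\ge\Phi(Z\cap B)=0$. So (2) gives $\kappa(Z\cup M(B))\le\kappa(Z)$. Adding $M(B_1),\dots,M(B_k)$ in turn to $Z\subseteq U$ shows that $\kappa(Z)\ge\kappa(U)=0$. □

We can now prove the main structural result. Each stretch of a feature's list that ends at a level set requires either a node belonging to that feature alone, or a node whose label contains the whole stretch.

**Proposition 4.** *In the notation of (S3), let $0\le j<l\le p$, and suppose that $P_l$ is a level set. Then $M(P_l)\setminus M(P_j)$ contains a node $u$ that is either unlabeled or satisfies*
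$$\{z_{j+1},\dots,z_{l'}\}\subseteq B(u)\subseteq P_{l'}\qquad\text{for some }l'\ge l.\tag{3}$$

*Proof.* Let $Z=M(P_l)$ and $D=Z\setminus M(P_j)$. We may assume that every node of $D$ is labeled.

Suppose first that some $u\in D$ has $\{z_{j+1},\dots,z_l\}\subseteq B(u)$. Take the largest $l'\le p$ with $\{z_{j+1},\dots,z_{l'}\}\subseteq B(u)$. By (S3),
$$u\in M(P_{l'})\cap M(B(u))=M(P_{l'}\cap B(u)).$$
Hence $B(u)\subseteq P_{l'}$, and (3) holds.

It remains to rule out the case in which every label in $D$ misses one of $z_{j+1},\dots,z_l$. Let
$$D'=\{u\in D:B(u)\not\subseteq P_{l-1}\},$$
$$U=\bigcup_{u\in D'}M(B(u)),\qquad U_0=\bigcup_{u\in D'}M(B(u)\cap P_{l-1}).$$
The set $D'$ contains $z_l$ and no other word. We will show that deleting $D'$ from $Z$ does not increase $\kappa$.

Fix $u\in D'$, and choose $i$ with $j\le i<l$ and $z_{i+1}\notin B(u)$. By (S3), the pair $P_i,B(u)$ is modular. Therefore
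$$M(P_j)\cap M(B(u))\subseteq M(P_i)\cap M(B(u))=M(P_i\cap B(u))\subseteq U_0.\tag{4}$$
Since $B(u)\not\subseteq P_i$, the equality in (4) shows that $u\notin M(P_i)$. By Proposition 1, every neighbor of $u$ in $M(P_i)$, and hence every neighbor in $M(P_j)$, lies in $M(B(u))\subseteq U$.

A neighbor $x$ of $u$ in $D$ has a comparable label. If $B(x)\subseteq B(u)$, then $x\in M(B(u))\subseteq U$. If $B(x)\supseteq B(u)$, then $x\in D'\subseteq U$. We conclude that
$$\text{no arc joins }D'\text{ and }Z\setminus U.\tag{5}$$

Next we check that $(Z\cap U)\setminus D'=U_0$. Monotonicity gives $U_0\subseteq Z\cap U$. Nodes of $U_0$ have labels inside $P_{l-1}$, so none lies in $D'$. Conversely, let $x\in Z\setminus D'$ lie in $M(B(u))$ for some $u\in D'$. If $x\in M(P_j)$, then $x\in U_0$ by (4). Otherwise $x\in D\setminus D'$, so $B(x)\subseteq B(u)\cap P_{l-1}$, and again $x\in U_0$.

Now apply (2) to $Z\setminus D'$ and $Z\cap U$. Their union is $Z$, their intersection is $U_0$, and the last term vanishes by (5). Thus
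$$\kappa(Z\setminus D')+\kappa(Z\cap U)=\kappa(Z)+\kappa(U_0).$$
Proposition 3 gives $\kappa(U_0)=0$ and $\kappa(Z\cap U)\ge0$. Hence
$$\Phi(P_{l-1})\le\kappa(Z\setminus D')\le\kappa(Z)=\Phi(P_l).$$
But $\Phi(P_l)<\Phi(P_{l-1})$ because $P_l$ is a level set. This is a contradiction. □

To pass from $\Phi$ to $\Gamma_c$, we show that the two terms of $\Gamma_c=\Gamma+\Phi$ cannot use the same nodes. Call a node *deep* if it lies in no $M(X)$ with $|X|\le1$. Deep nodes are auxiliary. Unlabeled nodes are deep, and so are nodes whose labels have at least two words. Call two disjoint sets $R,R'\subseteq V$ *anchors* if each meets every head.

**Proposition 5.** *Take a table with anchors $R,R'$, and a network representing its function $\Gamma_c$. Form $\mathcal N_1$ by merging $R$ into the source. Form $\mathcal N_2$ by reversing the original network and merging $R'$ into the new source. Then $\mathcal N_1$ and $\mathcal N_2$ represent the functions $\Phi$ of the tables obtained by deleting $R$ and $R'$, respectively. Every deep node of $\mathcal N_1$ lies in the set $M(\emptyset)$ of $\mathcal N_2$. In particular, no node is deep in both.*

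*Proof.* Since $R$ meets every head, $\Gamma(R\cup X)=\Gamma(V)$. So for $X\subseteq V\setminus R$,
$$\Gamma_c(R\cup X)=\Gamma((V\setminus R)\setminus X).$$
Up to a constant, this is the function $\Phi$ of the table without $R$. The reversed network also represents the symmetric function $\Gamma_c$, so the same reasoning applies to $\mathcal N_2$.

Let $M$ and $L$ refer to the original network. Every $X$ with $R\subseteq X\subseteq V\setminus R'$ splits all level sets. So $\Gamma_c$ is constant on these sets, and any two of them form a modular pair. By Proposition 1,
$$L(V\setminus R')=\bigcup_X L(R\cup X)\subseteq\bigcup_X M(R\cup X),$$
where $X$ ranges over subsets of $V\setminus(R\cup R')$ of size at most one. Hence a deep node of $\mathcal N_1$ lies outside $L(V\setminus R')$. The complement of $L(V\setminus R')$ is the largest optimal set for $R'$ in the reversed network. After merging $R'$, it becomes the set $M(\emptyset)$ of $\mathcal N_2$. □

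## 4 Networks for the Bipartite Adjacency Cut

We first consider tables *without counts*, in which each feature has a single level set of arbitrary positive weight. Let $E$ be the set of pairs $(v,f)$ with $v\in S_f$. Call the table *linear* if any two supports share at most one word.

**Proposition 6.** *Consider a table without counts.*

*(a) If it is separated, then $\mathsf{aux}(\Gamma)=m$. If it is also linear, then every network representing $\Gamma$ has at least $|E|$ arcs.*

*(b) If it has anchors $R,R'$ such that deleting either one leaves a separated table, then $\mathsf{aux}(\Gamma_c)=2m$. If it is also linear, then every network representing $\Gamma_c$ has at least $\sum_f(|S_f\setminus R|+|S_f\setminus R'|)$ arcs.*

*Proof.* The networks of [4] and [3] give the upper bounds.

For (a), reverse the network so that it represents $\Phi$. Apply Proposition 4 with $j=0$ and $P_l=S_f$. By (S1), no label contains $S_f$. So $M(S_f)$ contains an unlabeled node. By Proposition 2, these are $m$ distinct deep nodes.

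If the table is linear, all labels have at most one word. Fix $v\in S_f$. Let $Z=M(S_f)$, and let $D=M(\{v\})\setminus M(\emptyset)$ be the set of nodes labeled $\{v\}$. Suppose that no arc joins $D$ and an unlabeled node of $Z$. Labeled nodes outside $M(\{v\})$ have labels incomparable with $\{v\}$, so then no arc joins $D$ and $Z\setminus M(\{v\})$. Applying (2) to $Z\setminus D$ and $M(\{v\})$ gives $\kappa(Z\setminus D)=\kappa(Z)$. This contradicts $\Phi(S_f\setminus\{v\})>\Phi(S_f)$.

Hence some arc joins a node labeled $\{v\}$ and an unlabeled node of $M(S_f)$. Such an arc determines both $v$ and $f$, so there are at least $|E|$ arcs.

For (b), apply these arguments to $\mathcal N_1$ and $\mathcal N_2$. By Proposition 5, the two sets of $m$ deep nodes are disjoint. Each arc found in $\mathcal N_1$ has a deep end, which lies in the set $M(\emptyset)$ of $\mathcal N_2$. No arc found in $\mathcal N_2$ has an end in that set. So the two sets of arcs are disjoint as well. □

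**Corollary 7.** *Consider a linear table without counts. Suppose that $V$ is partitioned into $r\ge4$ classes, and every support has exactly one word in each class. Then every network representing $\Gamma_c$ has at least $2m$ auxiliary nodes and $(2r-2)m$ arcs.*

*Proof.* Take two of the classes as anchors. Deleting either one leaves a linear table whose heads have $r-1\ge3$ words, and such a table is separated. □

Lawler's network has $2m$ auxiliary nodes and $(2r+1)m$ arcs on these tables. The condition $r\ge4$ is necessary, because a feature on three words is represented by a triangle of edges of half its weight.

The bound of two nodes per feature persists when there are exponentially many features with a short description. Recall that a *quadratization* of $g$ is a quadratic polynomial whose minimum over auxiliary binary variables equals $g$ [9]. Networks are the quadratizations whose quadratic coefficients are all nonpositive.

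**Corollary 8.** *For each $h\ge1$ there is a table of zeros and ones on $n=30h+2$ words with $\mathsf{aux}(\Gamma_c)=2^{h+1}$. It has a description of $O(n^2)$ bits from which $\Gamma_c$ can be evaluated in polynomial time. Moreover, $\Gamma_c$ has a quadratization with $n^{O(1)}$ auxiliary variables.*

*Proof.* See Appendix. □

## 5 Word Counts in Language Models

In the language model application of [1], $c(v,f)$ records how often the word $v$ occurs in the context $f$. Bigram contexts give $m=n$, and longer contexts give more features. A feature can now have up to $n$ level sets. Let $A(n,m)$ and $A_c(n,m)$ be the largest values of $\mathsf{aux}(\Gamma)$ and $\mathsf{aux}(\Gamma_c)$ over all tables with $n$ words and $m$ features. Replication gives $A\le nm$ and $A_c\le2nm$.

We can improve on replication by combining the pairwise covers of Anthony et al. [9] with the tabulation of small sets used in the Four Russians method [17].

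**Proposition 9.** *For every integer $d\ge2$,*
$$A(n,m)\le m\lfloor n/d\rfloor+\sum_{i=2}^{d-1}\binom ni,\qquad A_c(n,m)\le2A(n,m).$$

*Proof.* List each support by nonincreasing count. Create a node $y_B$ for every prefix $B$ whose length is a positive multiple of $d$, and for every $B\subseteq V$ with $2\le|B|<d$. Join $y_B$ to each word of $B$ by an arc of infinite capacity. Also write $y_{\{v\}}=v$ and $y_\emptyset=s$.

Each level set is a union $e=P\cup B$, where $P$ is a possibly empty prefix of length divisible by $d$, and $|B|<d$. Add arcs $s\to y_P$ and $y_P\to y_B$ of capacity $w_e$, omitting arcs into $s$. Identify each node with the indicator that it is on the source side. The two arcs then contribute
$$w_e(1-y_P)+w_e\,y_P(1-y_B)=w_e(1-y_Py_B).$$
This is nonincreasing in both variables, and the infinite arcs allow $y_B=1$ only when $B\subseteq X$. So it is optimal to set $y_B=1$ exactly when $B\subseteq X$. The network therefore represents $\Phi$, and (1) completes the proof. □

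We now construct tables on which this sharing is essentially the best possible. Each feature runs through $d$ common lists of words, with its own offsets. The offsets can then be read off from any label satisfying (3). Logarithms are to base two.

**Proposition 10.** *Let $d\ge2$ be an integer, and put*
$$q=\lceil m^{1/(d-1)}\rceil,\qquad k=\left\lfloor\frac{n-53\log(2m)}d\right\rfloor-2q.$$
*If $k\ge1$, there is a table with $n$ words, $m$ features and counts in $\{0,\dots,n\}$ such that $\mathsf{aux}(\Gamma)\ge mk$ and $\mathsf{aux}(\Gamma_c)\ge2mk$.*

*Proof.* We first choose the heads, using the usual random construction of cover-free families. Take $m$ independent uniform subsets of a set of $\ell=\lceil16\log(2m)\rceil$ points. A given subset is covered by two given others, not necessarily distinct, with probability at most $(7/8)^\ell<(2m)^{-3}$. So there is a choice in which this never happens. For $m=1$, take the whole set.

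Replace each point by three *tag words*, and let $T_f$ be the set obtained for feature $f$. It has at least three words outside the union of any two or fewer other such sets. Add two more words $r,r'$, and let $H_f=T_f\cup\{r,r'\}$. So far we have used $3\ell+2\le53\log(2m)$ words.

Next take $d$ *chains* of new words $a(i,x)$, where $1\le i\le d$ and $1\le x\le k+2q$. Give the features distinct offset vectors
$$o=(o_1,\dots,o_d),\qquad o_1=0,\quad o_2,\dots,o_d\in\{0,2,\dots,2q-2\}.$$
This is possible because $q^{d-1}\ge m$. The list of a feature consists of its head, followed by the $k$ blocks
$$a(1,x+o_1),\ a(2,x+o_2),\ \dots,\ a(d,x+o_d),\qquad x=1,\dots,k.$$
Head words receive count $dk+1$, and the subsequent words receive $dk,dk-1,\dots,1$. All other counts are zero. We pad the vocabulary to $n$ words. Because of the tags, the table is separated, and it remains so after deleting $r$ or $r'$.

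Consider a network representing $\Phi$ for any of these three tables. For every feature and every block $\{z_{j+1},\dots,z_{j+d}\}$ of its list, Proposition 4 supplies a node in $M(P_{j+d})\setminus M(P_j)$. Since $d\ge2$, this node is deep. We claim that all $mk$ nodes are distinct.

For different blocks of one feature, the sets $M(P_{j+d})\setminus M(P_j)$ are disjoint by monotonicity. An unlabeled node is supplied for at most one feature, by Proposition 2. It remains to show that a labeled node $u$ determines the feature for which it is supplied.

Let $\mu_i$ be the largest $x$ with $a(i,x)\in B(u)$. By (3), $B(u)$ lies in some prefix $P_{l'}$ of the feature's list and contains its last $d$ words. These include one word from each chain, namely the one with the largest index in $P_{l'}$. If the prefix ends in block $x$, then
$$\mu_1=x,\qquad \mu_i\in\{x+o_i,\ x-1+o_i\}.$$
So $o_i$ is the even member of $\{\mu_i-\mu_1,\ \mu_i-\mu_1+1\}$. The label thus determines the offsets, and hence the feature.

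Each such network therefore has at least $mk$ deep nodes. This gives $\mathsf{aux}(\Gamma)\ge mk$ by (1). Proposition 5, with anchors $\{r\}$ and $\{r'\}$, gives $\mathsf{aux}(\Gamma_c)\ge2mk$. □

Together, the last two propositions give our main result.

**Theorem 11.** *(a) Fix an integer $d\ge2$ and let $n\to\infty$. Suppose that $1\le m=o(n^{d-1})$ and, if $d\ge3$, that $m/n^{d-2}\to\infty$. Then*
$$A(n,m)=(1+o(1))\frac{nm}d,\qquad A_c(n,m)=(2+o(1))\frac{nm}d.$$

*(b) Let $n\ge2000$ and $1\le m\le2^{n/400}$. Let $\tau$ be the least positive integer with $\binom n\tau\ge m$. Then both $A(n,m)$ and $\frac12A_c(n,m)$ lie between $nm/(12\tau)$ and $3nm/\tau$.*

*Proof.* For (a), we have $q=o(n)$ and $\log(2m)=O(\log n)$ in Proposition 10. Hence $k=(1-o(1))n/d$. The sum in Proposition 9 is empty when $d=2$, and is $O(n^{d-1})=o(nm)$ otherwise.

For (b), let $t_0=\lfloor n/2000\rfloor\ge n/4000$. Then $\binom n{t_0}\ge2000^{t_0}\ge2^{n/400}$, so $\tau\le n/2000$. Up to index $\tau$, the binomial coefficients at least double at each step. Thus
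$$\sum_{i=2}^{\tau}\binom ni\le2\binom n\tau\le\frac{2n}\tau\binom n{\tau-1}\le\frac{2nm}\tau.$$
Proposition 9 with $d=\tau+1$ gives the upper bounds.

For the lower bounds, use Proposition 10 with $d=2\tau+1\le3\tau$. Put $x=n/\tau\ge2000$. Since $m\le\binom n\tau\le(3x)^\tau$, we have $q\le\sqrt{3x}+1$. Also $53\log(2m)\le n/2$. Hence
$$k\ge\frac x6-3-2\sqrt{3x}\ge\frac x{12}.\qquad\square$$

Table 1 lists some cases. The bigram case $m=n$ lies on the boundary between two ranges of part (a). Its bounds come from Proposition 10 with $d=3$ and Proposition 9 with $d=2$. They determine the order of growth but leave the leading constant open.

| Number of features | Replication | Optimal worst case $A_c(n,m)$ |
|---|---|---|
| $m\ll n$ | $2nm$ | $(1+o(1))\,nm$ |
| $m=n$ (bigrams) | $2n^2$ | between $(2/3-o(1))\,n^2$ and $n^2$ |
| $n\ll m\ll n^2$ | $2nm$ | $(2/3+o(1))\,nm$ |
| $n^2\ll m\ll n^3$ | $2nm$ | $(1/2+o(1))\,nm$ |
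| $m=\lfloor2^{\alpha n}\rfloor$, fixed $0<\alpha\le1/400$ | $2nm$ | $\Theta(m)$ |

Table 1: Auxiliary nodes for representing the Bipartite Adjacency Cut with counts exactly.

## Appendix

*Proof of Corollary 8.* We use a linear intersecting code [18]. Let $G$ be a uniformly random $5h\times h$ matrix over $\mathbb F_2$. For nonzero vectors $a,b$, possibly equal, the probability that $Ga$ and $Gb$ have no common nonzero coordinate is at most $(3/4)^{5h}<4^{-h}$. So we can fix $G$ for which every such pair has a common nonzero coordinate.

Take three words for each pair $(i,\beta)\in\{1,\dots,5h\}\times\mathbb F_2$, and two further words $r,r'$. The features are the vectors $a\in\mathbb F_2^h$. The support of $a$ consists of $r$, $r'$, and the three words of $(i,(Ga)_i)$ for every $i$. All positive counts equal one.

Let $b,b'$ be features other than $a$. In a common nonzero coordinate of $G(a-b)$ and $G(a-b')$, the three words of $S_a$ lie outside $S_b\cup S_{b'}$. So the table is separated after deleting either $r$ or $r'$. Proposition 6(b) gives $\mathsf{aux}(\Gamma_c)=2^{h+1}$.

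Let $N(X)$ be the number of supports contained in $X$. It is zero unless $r,r'\in X$. If both words are present, the condition $S_a\subseteq X$ restricts each $(Ga)_i$ to a subset of $\mathbb F_2$. So Gaussian elimination computes $N(X)$. Hence
$$\Gamma_c(X)=2^h-N(X)-N(V\setminus X)$$
can be computed from $G$ and $X$ in polynomial time.

The binary digits of $\Gamma_c(X)$ are therefore computed by a circuit with polynomially many AND gates and negations. Introduce a variable for each AND gate, and write the negation of $x$ as $1-x$. For a gate $z=x\wedge y$, Rosenberg's penalty [19]
$$xy-2xz-2yz+3z$$
is zero when the gate is correct, and at least one otherwise. Add $2^{h+1}$ times the sum of these penalties to the integer encoded by the output digits. Any assignment with an incorrect gate has value at least $2^{h+1}>\Gamma_c(X)$, while the correct assignment has value $\Gamma_c(X)$. This polynomial is the required quadratization. □
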